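\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\m}{m}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\opt}{O^*}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cs}{C^*_{\cM}(\nu)}

\title{A Short Analysis of Constrained Pareto Set Identification}
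\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the correctness and expected sample complexity of e-cAPE, the algorithm of Kone, Kaufmann and Richert (2025) for finding the Pareto Set of the feasible arms of a multivariate bandit. The original proof splits into cases according to the true status of the two sampled arms and to the reason why the algorithm has not stopped. We replace this by one quantity attached to a pair of arms. It is always at least as large as the gaps of both arms, and for the sampled pair it is at most the width of a confidence interval. A single union bound supplies all the concentration needed. The algorithm, its tuning and the assumptions are unchanged, and our leading constant is five times smaller than the one derived in the original proof. The published inequality omits the initial pulls and a factor that appears in its derivation; we restore both and show by examples that neither can be dropped in general.
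\end{abstract}

\section{Introduction}

In Pareto Set Identification (PSI), a learner samples vector-valued arms until it can tell which means are not dominated by another one \citep{zuluaga2013,auer2016}. When only the means lying in a known polyhedron are acceptable, an arm can be rejected because it is infeasible or because a feasible arm dominates it. The two reasons may have very different statistical costs. \citet{kone2025} introduced this problem and the algorithm e-cAPE. Their main theorem says that e-cAPE pays only for the cheapest valid choice of reasons, although it does not know which choice that is. Our purpose is to prove this theorem simply.

\subsection{Setting}

There are $K$ arms $\nu=(\nu_1,\dots,\nu_K)$ with means $\mu_1,\dots,\mu_K\in\bR^d$, and each pull returns a fresh independent sample. For known $\sigma,\sigma_u>0$, each arm belongs to the class $\cD$ of laws of vectors $X$ such that $Y=X-\bE X$ satisfies
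\begin{equation}\label{eq:subg}
\bE\, e^{\theta Y^p}\le e^{\theta^2\sigma^2/2},\qquad
\bE\, e^{z^\top Y}\le e^{\|z\|_2^2\sigma_u^2/2}
\qquad(\theta\in\bR,\ p\in[d],\ z\in\bR^d).
\end{equation}
Given a polyhedron $P\subset\bR^d$, the feasible set is $F:=\{i:\mu_i\in P\}$. Arm $i$ is \emph{dominated} by an arm $j\ne i$ if $\mu_i\le\mu_j$. Let $\subopt$ be the set of arms dominated by some feasible arm, and $\opt:=F\setminus\subopt$. The set $\cM$ of \emph{valid answers} consists of the partitions $(S,I)$ of $[K]\setminus\opt$ with $S\subset\subopt$ and $I\subset F^c$.

An algorithm stops at a time $\tau$ and returns a partition $(O_\tau,S_\tau,I_\tau)$ of $[K]$. It is \emph{$\delta$-correct} if, for every $\nu\in\cD^K$, the probability that it stops with $O_\tau\ne\opt$ or $(S_\tau,I_\tau)\notin\cM$ is at most $\delta$.

\subsection{Contributions}

The main step in the analysis of e-cAPE is to show that, while the confidence regions are valid, each round pulls an under-explored arm. \citet[Appendix~C]{kone2025} use four lemmas, according to where the leader $b$ and the challenger $c$ lie among $\opt$, $S$ and $I$. Each lemma splits again according to which stopping statistic is negative. A fifth lemma and a separate study of the rounds without a challenger complete the step. We obtain it from the chain
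\[
\Delta_b\vee\Delta_c\ \le\ D(b,c)\ \le\ 2(\beta_b+\beta_c),
\]
where the $\Delta_i$ are the gaps, the $\beta_i$ are the confidence radii and $D$ is the \emph{pair gap} of Section~\ref{sec:gaps}. The left inequality does not involve the algorithm. The right one takes a line, once we know that the leader is always maximal for a partial order on confidence boxes. The same order gives the correctness of the stopping rule.

The probabilistic part of the original proof uses a self-normalized inequality \citep{garivier2013}, a net of the sphere, and events indexed by time windows. We instead bound the tail of the last round at which a confidence region fails. This one estimate controls both the error probability and $\bE_\nu[\tau]$.

The result is Theorem~\ref{thm:main}. Its proof uses no external result beyond Markov's inequality and Gaussian integrals. Corollary~\ref{cor:published} and Remark~\ref{rem:published} give its exact relation to the published statement.

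\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$, $x^p$ for the $p$-th coordinate of $x$, $\vee$ and $\wedge$ for maximum and minimum, and $a_+=a\vee0$. Vector inequalities, strict or not, hold in every coordinate, and $\dist$ is the Euclidean distance. We use $\min\emptyset=\dist(x,\emptyset)=+\infty$, $\max\emptyset=-\infty$ and $0\log0=0$.

\section{Related Work}

The gaps of PSI are due to \citet{auer2016}. Feasibility gaps and explanatory answers come from \citet{katz2018,katz2019}. Charging each round to an under-explored leader or challenger is the method of \citet{kalyanakrishnan2012} and \citet{gabillon2012}. It was carried over to PSI by \citet{kone2023} and to constrained PSI by \citet{kone2025}, whose proof is the only one we know for e-cAPE. We keep this method and their definition of an under-explored arm.

The closest precedent for the pair gap is Lemma~1 of \citet{kone2024}, which writes the gap of an \emph{optimal} arm as a minimum over all other arms and keeps a separate formula for dominated arms. This two-case form is also used by \citet{shan2026}. It contains the part of our Lemma~\ref{lem:pair} that concerns optimal arms. We observe that the same bound holds for dominated arms, so that the analysis of the algorithm need not ask whether the challenger is optimal.

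Our other ingredients are familiar. Comparing the corners of confidence boxes is the discarding test of elimination algorithms \citep{zuluaga2013,auer2016}. Random times after which all estimates remain accurate are used, for instance, by \citet{qin2017}. We control Euclidean norms by Gaussian linearization, as in \citet{hsu2012}.

\section{On the Gaps of Constrained PSI}\label{sec:gaps}

For two arms, let
\[
\M(i,j):=\max_{p\le d}\,(\mu_i^p-\mu_j^p),\qquad
\m(i,j):=\min_{p\le d}\,(\mu_j^p-\mu_i^p)=-\M(i,j).
\]
The feasibility gap $\eta_i$ is $\dist(\mu_i,P^c)$ if $i\in F$, and $\dist(\mu_i,P)$ otherwise.

Fix $(S,I)\in\cM$. For $i\in\opt\cup S$, let $\Delta_i^*:=\max_{k\in\opt}\m(i,k)$ and let $i^*$ be a maximizer. Note that $\Delta_i^*=0$ for $i\in\opt$. The PSI gaps within $\opt\cup S$ are $\Delta_i:=\Delta_i^*$ for $i\in S$, and
\begin{equation}\label{eq:gap}
\Delta_i:=\min_{j\in\opt\setminus\{i\}}\big[\M(i,j)\wedge\M(j,i)\big]\ \wedge\ \min_{j\in S}\big[\Delta_j+\M(j,i)_+\big]
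\qquad\text{for } i\in\opt.
\end{equation}
The complexity introduced by \citet{kone2025} is $\Cs:=\min_{(S,I)\in\cM}C(\nu,S,I)$, where
\[
C(\nu,S,I):=\sum_{i\in\opt}\Big(\frac{2\sigma^2}{\Delta_i^2}\vee\frac{2\sigma_u^2}{\eta_i^2}\Big)
+\sum_{i\in S}\frac{2\sigma^2}{\Delta_i^2}+\sum_{i\in I}\frac{2\sigma_u^2}{\eta_i^2}.
\]
This cost is understood to be $+\infty$ unless all the gaps appearing in it are positive.

\begin{definition}
The \emph{pair gap} of distinct arms $i,j\in\opt\cup S$ is $D(i,j):=\Delta_i^*+\M(i,j)_+$.
\end{definition}

\begin{lemma}\label{lem:pair}
If $C(\nu,S,I)<\infty$, then $\Delta_i\vee\Delta_j\le D(i,j)$ for all distinct $i,j\in\opt\cup S$.
\end{lemma}

The proof, in Appendix~\ref{app:tech}, is the triangle inequality for $\M$. It is the only place where formula~\eqref{eq:gap} is used.

\section{A Short Analysis of e-cAPE}

\subsection{Constrained Adaptive Pareto Exploration}

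We recall the algorithm of \citet{kone2025}. Fix $\delta\in(0,1)$, $\alpha>2$ and $k_1>1+\frac1{\alpha-1}$, and set
\[
f(t,\delta):=\log\frac{4k_1Kd\,t^\alpha}{\delta},\qquad
g(t,\delta):=4\log\frac{4k_1K5^d\,t^\alpha}{\delta}.
\]
After one pull of each arm, the algorithm runs in rounds $t=K+1,K+2,\dots$ At the start of round $t$, arm $i$ has $N_{t,i}\in[1,t]$ samples, with average $\hat\mu_{t,i}$. The radii are
\[
\beta_i(t):=\sqrt{2\sigma^2f(t,\delta)/N_{t,i}},\qquad
U_i(t):=\sqrt{2\sigma_u^2g(t,\delta)/N_{t,i}}.
\]
Replacing the means by their estimates in $F$, $\opt$, $\eta_i$ and $\m(i,j)$ defines $F_t$, $O_t$, $\eta_i(t)$ and $\m(i,j;t)$. We work with the events
\[
\cE_t:=\big\{\forall i\in[K]:\ \|\hat\mu_{t,i}-\mu_i\|_\infty<\beta_i(t)\ \text{ and }\ \|\hat\mu_{t,i}-\mu_i\|_2<U_i(t)\big\}.
\]

\paragraph{Pareto Set Estimation}
Let $\m^\pm(i,j;t):=\m(i,j;t)\pm(\beta_i(t)+\beta_j(t))$ and $\M^-(i,j;t):=-\m^+(i,j;t)$. On $\cE_t$, every coordinate of $\mu_j-\mu_i$ is estimated with error less than $\beta_i(t)+\beta_j(t)$, so
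\begin{equation}\label{eq:ci}
\m^-(i,j;t)<\m(i,j)<\m^+(i,j;t).
\end{equation}

\paragraph{Feasibility Detection}
Let $\gamma_i(t):=N_{t,i}\eta_i(t)^2/(2\sigma_u^2)-g(t,\delta)$, which has the sign of $\eta_i(t)-U_i(t)$. The arms that may still be feasible form the set
\[
A_t:=F_t\cup\{i\notin F_t:\gamma_i(t)<0\}=\{i:\dist(\hat\mu_{t,i},P)<U_i(t)\}.
\]
Call $i$ \emph{certified} if $i\in F_t$ and $\gamma_i(t)\ge0$, that is, if $\dist(\hat\mu_{t,i},P^c)\ge U_i(t)$. On $\cE_t$, the triangle inequality gives
\begin{gather}
i\text{ is certified}\ \Longrightarrow\ i\in F\ \Longrightarrow\ i\in A_t,\label{eq:feas1}\\
i\in A_t\ \text{ and }\ \eta_i>2U_i(t)\ \Longrightarrow\ i\text{ is certified}.\label{eq:feas2}
\end{gather}
For \eqref{eq:feas2}, note that $\dist(\mu_i,P)<2U_i(t)<\eta_i$ forces $i\in F$, and then $\dist(\hat\mu_{t,i},P^c)\ge\eta_i-U_i(t)$.

\paragraph{Stopping and Recommendation Rules}
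Let $\xi_i(t):=\max_{j\in A_t\setminus\{i\}}\m^-(i,j;t)$. Put $z_i(t):=\xi_i(t)$ if $i\in F_t$, and $z_i(t):=\gamma_i(t)\vee\xi_i(t)$ otherwise. The stopping statistics are
\[
Z_1(t):=\min_{i\in O_t}\Big[\gamma_i(t)\wedge\min_{j\in O_t\setminus\{i\}}\M^-(i,j;t)\Big],\qquad
Z_2(t):=\min_{i\notin O_t}z_i(t).
\]
At the first round $\tau$ where both are non-negative, e-cAPE stops and returns $O_\tau$, $S_\tau:=A_\tau\setminus O_\tau$ and $I_\tau:=[K]\setminus A_\tau$.

\begin{lemma}\label{lem:correct}
If $\tau=t$ and $\cE_t$ holds, then $O_t=\opt$ and $(S_t,I_t)\in\cM$.
\end{lemma}

\paragraph{Sampling Rule}
In a round $t<\tau$, the leader $b_t$ is an arm $i$ attaining $Z_2(t)$ if $Z_2(t)<0$, and an arm $i$ attaining $Z_1(t)$ otherwise. The challenger is
\[
c_t\in\argmax_{j\in A_t\setminus\{b_t\}}\m^+(b_t,j;t).
\]
Both are pulled, except that only $b_t$ is pulled when $A_t\setminus\{b_t\}$ is empty. Ties are broken arbitrarily.

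\subsection{Sample Complexity Guarantees}

Define
\[
\rho:=\Big(\frac{4k_1Kd}{\delta}\Big)^{1/\alpha},\qquad
H:=\sum_{i\in F^c\cup\opt}\frac{32\sigma_u^2\log(5^d/d)}{\eta_i^2},\qquad
\lambda_\alpha:=\frac{3\delta}{2k_1}\sum_{s>K}s^{1-\alpha}.
\]

\begin{theorem}\label{thm:main}
For all $\alpha>2$, $k_1>1+\frac1{\alpha-1}$ and $\delta\in(0,1)$, e-cAPE is $\delta$-correct. For every $\nu\in\cD^K$ and every $\kappa\ge16\alpha$,
\[
\bE_\nu[\tau]\le1+\frac85\Big[\kappa\,\Cs\log\big(\kappa\,\Cs\,\rho\big)+H+K+\lambda_\alpha\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:analysis}. The free parameter $\kappa$ serves to recover the form of the bound in \citet{kone2025}. Let
\begin{align*}
Q_a&:=128a\,\Cs\log\big(64a\,\Cs\,\rho\big),\\
\Lambda_\alpha&:=\frac{2^{\alpha-1}}{4k_1}\sum_{s\ge1}(1+\log s)\,\frac{f(s,5^{-d}d)+f(s,1)+2/e}{s^{\alpha-1}}.
\end{align*}

\begin{corollary}\label{cor:published}
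For every $a\ge1\vee(\alpha/4)$,
\[
\bE_\nu[\tau]\le\max(Q_a,13K)+4H+\Lambda_\alpha,
\]
and the maximum equals $Q_a$ whenever $\Cs\ge K/8$. For $a=\alpha$, the bound also holds for the expected total number of samples.
\end{corollary}

\begin{remark}\label{rem:published}
The proof in \citet[Appendix~C]{kone2025} arrives at the bound $Q_\alpha+4H+\Lambda_\alpha$. The factor $\alpha$ is then lost in its last display, and the theorem is printed with $Q_1$. The $K$ initial pulls are not counted either. Both omissions matter, as Appendix~\ref{app:constants} shows. Without a term of order $K$, the inequality fails for every $\alpha$ on instances with very large gaps. With $Q_1$, it fails for every $\alpha>32$, even after adding any term independent of $\delta$.

With the initial pulls counted, Corollary~\ref{cor:published} gives the bound derived by \citet{kone2025} for all $\alpha>2$. It also gives the smaller printed bound for $2<\alpha\le4$. For $4<\alpha\le32$, we neither prove nor refute the version with $Q_1$.
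\end{remark}

\section{Conclusion and remarks}

The guarantee for e-cAPE rests on two facts: its leader is a maximal confidence box, and the pair gap bounds the gaps of both sampled arms. The proof never uses the shape of $P$, so it applies to any closed constraint set. It also uses only the signs of the terms in $Z_1$ and $Z_2$, so any arm with a negative term in the relevant statistic can serve as the leader.

\appendix

\section{Outline}

Appendix~\ref{app:analysis} analyzes the algorithm, using two lemmas proved in Appendix~\ref{app:tech}. Together they prove Theorem~\ref{thm:main}. Appendix~\ref{app:constants} only compares its constants with the published ones.

\section{Analysis of e-cAPE}\label{app:analysis}

In round $t$, write $i\lhd j$ when $\m^-(i,j;t)\ge0$, that is, when
\[
\hat\mu_{t,i}^p+\beta_i(t)\le\hat\mu_{t,j}^p-\beta_j(t)\quad\text{for all }p\in[d].
\]
The radii are positive, so $\lhd$ is a strict partial order. Let $B_t$ be the set of maximal elements of $(A_t,\lhd)$. Since $A_t$ is finite,
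\begin{equation}\label{eq:max}
\text{every }i\in A_t\setminus B_t\text{ satisfies }i\lhd k\text{ for some }k\in B_t.
\end{equation}
The next lemma does not require $\cE_t$.

\begin{lemma}\label{lem:leader}
(i) If $Z_2(t)\ge0$, then $O_t=B_t$.
(ii) If $t<\tau$, then $b_t\in B_t$. If moreover $b_t$ is certified, then $\m^+(b_t,j;t)>0$ for some $j\in A_t\setminus\{b_t\}$.
\end{lemma}

\begin{proof}
By definition, $z_i(t)<0$ if and only if $i\in A_t$ and $\xi_i(t)<0$, that is, $i\in B_t$.

(i) Hence $Z_2(t)\ge0$ means $B_t\subset O_t$. By \eqref{eq:max}, an arm of $O_t\setminus B_t$ would then be empirically dominated by an arm of $O_t$, which is impossible.

(ii) If $Z_2(t)<0$, then $b_t\in B_t\setminus O_t$. If $b_t$ is certified, it lies in $F_t\setminus O_t$, so $\m(b_t,j;t)\ge0$ for some $j\in F_t\setminus\{b_t\}$. If instead $Z_1(t)<0\le Z_2(t)$, then $b_t\in O_t=B_t$. If $b_t$ is certified, then $\gamma_{b_t}(t)\ge0$, so $\M^-(b_t,j;t)<0$ for some $j\in O_t\setminus\{b_t\}$.
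\end{proof}

\subsection{Proof of the correctness}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Since $Z_1(t)\ge0$, the arms of $O_t$ are feasible by \eqref{eq:feas1}, and none of them dominates another by \eqref{eq:ci}. By Lemma~\ref{lem:leader}(i), \eqref{eq:max} and \eqref{eq:ci}, every $j\in S_t$ satisfies $\mu_j<\mu_k$ for some $k\in O_t$. Thus $S_t\subset\subopt$. Also $I_t\subset F^c$ by \eqref{eq:feas1}, and therefore $\opt\subset O_t$.

Conversely, a feasible arm $j$ dominating some $i\in O_t$ would lie in $S_t$. This would give $\mu_i\le\mu_j<\mu_k$ with $i,k\in O_t$, a contradiction. Hence $O_t=\opt$.
\end{proof}

\subsection{Stopping time and sample complexity}

The bound on $\bE_\nu[\tau]$ is void when $\Cs=\infty$. Otherwise, fix $(S,I)\in\cM$ attaining $\Cs$. Call arm $i$ \emph{under-explored} in round $t$ if
\[
\big(i\notin I\ \text{ and }\ \Delta_i\le4\beta_i(t)\big)\qquad\text{or}\qquad
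\big(i\notin S\ \text{ and }\ \eta_i\le2U_i(t)\big).
\]

\begin{proposition}\label{prop:progress}
If $K<t<\tau$ and $\cE_t$ holds, then round $t$ pulls an under-explored arm.
\end{proposition}

\begin{proof}
Suppose not, and write $b=b_t$. The pulled arms lie in $A_t$. By \eqref{eq:feas2}, those outside $S$ are certified, hence feasible. So no pulled arm is in $I$.

Some $j\in A_t\setminus\{b\}$ satisfies $\m^+(b,j;t)\ge\Delta_b^*$. Indeed, if $b\in S$, then $j=b^*$ works by \eqref{eq:ci} and \eqref{eq:feas1}. If $b\in\opt$, then $\Delta_b^*=0$ and $b$ is certified, so Lemma~\ref{lem:leader}(ii) provides $j$. In particular, the challenger $c=c_t$ exists.

We have $\m^-(b,c;t)<0$ because $b\in B_t$, and $\m^-(b,c;t)<-\M(b,c)$ by \eqref{eq:ci}. With $w:=\beta_b(t)+\beta_c(t)$, the choice of $c$ therefore gives
\[
\Delta_b^*\ \le\ \m^+(b,c;t)\ =\ \m^-(b,c;t)+2w\ \le\ -\M(b,c)_++2w.
\]
This says that $D(b,c)\le2w$. By Lemma~\ref{lem:pair}, $\Delta_b\vee\Delta_c\le2w$. Whichever of $b,c$ has the larger radius is then under-explored, a contradiction.
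\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be the supremum of the rounds $t>K$ at which $\cE_t$ fails, with $L=K$ if there is none. Lemma~\ref{lem:last} below gives $\bP_\nu(L>K)\le\delta$ and $\bE_\nu[L]\le K+\lambda_\alpha$. The first bound and Lemma~\ref{lem:correct} prove $\delta$-correctness on every instance.

Now let $t$ be an integer with $K\le t<\tau$. If arm $i$ is under-explored in a round $s\le t$, then $N_{s,i}\le n_i$, where $n_i$ equals $32\sigma^2f(t,\delta)/\Delta_i^2$ on $S$, equals $8\sigma_u^2g(t,\delta)/\eta_i^2$ on $I$, and is the larger of the two on $\opt$. The count $N_{s,i}$ starts at $1$ and increases with each pull. So in the rounds up to $t$, arm $i$ is pulled at most $n_i$ times while under-explored. By Proposition~\ref{prop:progress}, each round in $(L,t]$ contains such a pull. Using $g(t,\delta)=4f(t,\delta)+4\log(5^d/d)$ and $f(t,\delta)=\alpha\log(\rho t)>0$, we get
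\[
t-L\ \le\ \sum_{i\in[K]}n_i\ \le\ 16\alpha\,\Cs\log(\rho t)+H.
\]
Take any $x>0$ with $x\ge16\alpha\,\Cs$. Since $\log y\le y/e\le3y/8$ for $y>0$,
\[
t\ \le\ L+H+x\log(\rho x)+x\log(t/x)\ \le\ L+H+x\log(\rho x)+\tfrac38t.
\]
This holds for every integer $t\in[K,\tau)$, so on every sample path
\[
\tau\le1+\tfrac85\big[x\log(\rho x)+H+L\big].
\]
Take expectations and let $x\downarrow\kappa\,\Cs$.
\end{proof}

\section{Concentration Inequality and Technical Lemma}\label{app:tech}

\begin{lemma}\label{lem:last}
For every $\nu\in\cD^K$ and every integer $s>K$,
\[
\bP_\nu(L\ge s)\le\frac{3\delta}{4k_1}\Big(1+\frac1{\alpha-1}\Big)s^{1-\alpha}.
\]
Consequently, $\bP_\nu(L>K)\le\delta$ and $\bE_\nu[L]\le K+\lambda_\alpha$.
\end{lemma}

\begin{proof}
Draw the successive samples $X_{i,1},X_{i,2},\dots$ of each arm in advance. For fixed $i$ and $n$, the vector $Y=Y_{i,n}:=n^{-1/2}\sum_{k\le n}(X_{i,k}-\mu_i)$ satisfies \eqref{eq:subg} by independence. Let $G$ be an independent standard Gaussian vector in $\bR^d$. Integrating $e^{G^\top Y/(2\sigma_u)}$ in the two possible orders gives
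\[
\bE\,e^{\|Y\|_2^2/(8\sigma_u^2)}=\bE\,e^{G^\top Y/(2\sigma_u)}\le\bE\,e^{\|G\|_2^2/8}=(4/3)^{d/2}\le5^d.
\]
The exponential Markov inequality, applied to each $\pm Y^p$ and to $\|Y\|_2^2$, yields for $r\ge1$
\[
\bP\Big(\|Y\|_\infty^2\ge2\sigma^2f(r,\delta)\ \text{ or }\ \|Y\|_2^2\ge2\sigma_u^2g(r,\delta)\Big)
\le2d\,e^{-f(r,\delta)}+5^de^{-g(r,\delta)/4}=\frac{3\delta}{4k_1Kr^\alpha}.
\]
If $\cE_t$ fails for some $t\ge s$, this event occurs with $r=t$ for some $i$ and $n=N_{t,i}\le t$. As $f$ and $g$ increase with $r$, it also occurs with $r=n\vee s$. A union bound over $i$ and $n$ gives
\[
\bP_\nu(L\ge s)\le\frac{3\delta}{4k_1}\sum_{n\ge1}(n\vee s)^{-\alpha}
\le\frac{3\delta}{4k_1}\Big(s^{1-\alpha}+\int_s^\infty u^{-\alpha}\,du\Big),
\]
which is the claim. For the consequences, use $1+\frac1{\alpha-1}<k_1\wedge2$, first with $s=K+1$ and then in the sum over $s>K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
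For $j\in S$, subadditivity of the maximum gives
\begin{equation}\label{eq:tri}
\M(i,j^*)\le\M(i,j)+\M(j,j^*)=\M(i,j)-\Delta_j.
\end{equation}

We first show that $\Delta_j\le D(i,j)$. If $j\in\opt$, then $D(i,j)$ is one of the terms in the minimum defining $\Delta_j$. If $j\in S$, then \eqref{eq:tri} reads $\Delta_j\le\m(i,j^*)+\M(i,j)$, which is at most $D(i,j)$.

The bound $\Delta_i\le D(i,j)$ holds by definition if $i\in S$ or if $i,j\in\opt$. So let $i\in\opt$ and $j\in S$, and recall that $\Delta_j>0$. If $j^*\ne i$, then $\Delta_i\le\M(i,j^*)\le D(i,j)$ by \eqref{eq:gap} and \eqref{eq:tri}. If $j^*=i$, then $\M(j,i)_+=0$, so $\Delta_i\le\Delta_j\le D(i,j)$ by \eqref{eq:gap}.
\end{proof}

\section{Relation to the Published Constants}\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:published}]
For $s\ge2$, we have $f(s,5^{-d}d)+f(s,1)\ge\log80+\log16=\log1280$. Since $(1+\log2)\log1280>12$, it follows that $\Lambda_\alpha\ge\frac6{k_1}\sum_{s\ge2}s^{1-\alpha}\ge4\lambda_\alpha$. Theorem~\ref{thm:main} with $\kappa=64a$ gives
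\[
\bE_\nu[\tau]\le\tfrac45Q_a+\tfrac15(13K)+\tfrac85(H+\lambda_\alpha),
\]
which implies the stated bound. If $\Cs\ge K/8$, then $Q_a\ge16K\log8>13K$.

The total number of samples is at most $2\tau$. Theorem~\ref{thm:main} with $\kappa=16\alpha$ gives
\[
2\,\bE_\nu[\tau]\le\tfrac25Q_\alpha+\tfrac25(13K)+\tfrac{16}5(H+\lambda_\alpha),
\]
which proves the last claim.
\end{proof}

We finish with the examples announced in Remark~\ref{rem:published}. Take $d=\sigma=\sigma_u=1$, $P=(-\infty,0]$, and deterministic arms with values $\mu_i>0$. All arms are infeasible, $\Cs=\sum_i2/\mu_i^2$ and $H=16\log(5)\,\Cs$.

\paragraph{The initial pulls}
Fix $a$, $\alpha$, $k_1$ and $\delta$, and let every $\mu_i\to\infty$. Then $Q_a+4H+\Lambda_\alpha$ tends to $\Lambda_\alpha=O(\log K)$, while $\tau>K$. For large $K$, the bound without a term of order $K$ is therefore false.

\paragraph{The factor $\alpha$}
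Here $O_t$ is always empty. By Lemma~\ref{lem:leader}(i) and \eqref{eq:max}, stopping requires $A_\tau=\emptyset$, so $U_1(\tau)\le\mu_1$. Hence $\tau\ge N_{\tau,1}\ge8\mu_1^{-2}\log(1/\delta)$. On the other hand, $Q_1=(128/\alpha)\,\Cs\log(1/\delta)+O(1)$ as $\delta\to0$. If $\alpha>32$ and $\mu_2,\dots,\mu_K$ are large enough, then $(128/\alpha)\,\Cs<8\mu_1^{-2}$, and so $\bE_\nu[\tau]-Q_1\to\infty$.

\end{document}
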